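# HOW MANY TASKS DOES IT TAKE TO LEARN A SOLVER? THE MINIMAX LAW OF SHARED ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coefficient schedule is trained on finitely many tasks and then applied to new ones. We determine how close it can come to the best schedule for the task population. The tasks are positive-definite quadratics with spectrum in a known interval of condition number $\kappa\ge2$, and the loss is the normalized squared residual after $K$ steps. For every $K$ and every number $n$ of training tasks, the minimax expected excess risk equals, within universal constant factors, the worst-case risk of Chebyshev iteration at the condition number
$$\kappa_n=1+\frac{\kappa-1}{\cosh^2\big(\frac{\log n}{4K}\big)}.$$
Halving $\kappa_n-1$ therefore takes about $34^K$ tasks. The optimal learner rests on a sharp clipping theorem: any residual polynomial can be brought below an explicit ceiling without raising its degree, and without increasing it above a prescribed floor. A single inner product at test time changes the answer. An excess risk of one thousandth of the Chebyshev risk requires at least $e^{2\sqrt K}$ tasks for a shared schedule, while $O(K)$ tasks suffice for a solver that may compare two residuals.

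## 1 INTRODUCTION

The best shared iteration for a known distribution of quadratics is an orthogonal polynomial of its spectral law. In practice the law is seen only through a training set. Anonymous (2027) describe which differences between laws change the optimal residual polynomial, or *program*, and leave the finite-data problem open. Their ridge experiment shows what is at stake: on one split, 98.1% of a learned program's test risk comes from eigenvalues above the largest training eigenvalue. We ask how many tasks it takes to learn the program, and how they should be used.

An example indicates the scale. Let $K=5$ and let all spectra lie in $[1,9]$. Chebyshev iteration guarantees risk $3.9\times10^{-3}$ without any training. Suppose every training spectrum lies in $[1,5]$. The Chebyshev program of this shorter interval has risk at most $2.6\times10^{-4}$ on such tasks. At the eigenvalue $9$, however, it is larger than on $[1,5]$ by the factor
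$$\mathsf T_5(3)=3363. \tag{1}$$
Tasks concentrated at $9$ thus add another $2.6\times10^{-4}$ to the risk if they occur once in $3363^2\approx1.1\times10^7$ draws. A much smaller training set cannot exclude them.

Other laws might be far harder. Their spectra can have many gaps, and their optimal programs can be as large as $(\kappa-1)^K$ on the interval. We prove that none is harder: up to constants, the calculation in (1) gives the minimax rate over all task distributions.

**Contributions.** For $\kappa\ge2$, we determine the minimax excess risk within universal constants, jointly in sample size, depth and condition number (Theorem 1). The required sample size is superpolynomial in the depth (Corollary 1). When the effective condition number is at least four, the same law governs oracle-relative risk, and allowing a multiple of the oracle risk does not remove the exponential cost (Corollary 2). The upper bound comes from an exact solution of the polynomial clipping problem (Theorem 2). It is attained by one least-squares fit followed by one semi-infinite linear program. Finally, one residual comparison reduces the sample size to linear in $K$, with no extra matrix–vector products (Theorem 3).

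**Scope.** The results concern expected risk in exact arithmetic, in the worst case over task distributions. Particular distributions can be much easier. We have not optimized the constants.

**Related work.** Optimal iterations are classical for a known interval (Golub and Varga, 1961) and are also available for a known law (Pedregosa and Scieur, 2020). Anonymous (2027) treat a specified family of laws with known low-order moments. We use their risk and their terminology.

Sample bounds for learned algorithms have come from pseudo-dimension (Gupta and Roughgarden, 2017), PAC-Bayes inequalities (Sucker et al., 2025), and Wasserstein balls (Ranjan et al., 2026). The last covers general convex problems, with a radius of order $n^{-1/q}$ for some $q=O(K^2)$. Sharma (2026) proves fat-shattering lower bounds for capped iteration counts on piecewise-quadratic objectives. These results do not determine the excess risk on the exponentially small scale at which $K$-step methods differ.

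Fitting a program is a linear regression problem. Without assumptions on the covariates, estimators that stay in the linear class can fail (Shamir, 2015), while estimators that leave it, for example by truncation, succeed (Forster and Warmuth, 2002; Mourtada et al., 2021). We borrow their leave-one-out argument, and Theorem 3 is a direct adaptation of it. A shared schedule cannot leave its class, and Theorem 1 gives the cost of that restriction. Falling back to a classical method is an established safeguard (Heaton et al., 2023).

Embree et al. (2018) stabilize residual polynomials by adding roots, which raises the degree. Our clipping keeps the degree fixed. Its analysis uses comb maps (Eremenko and Yuditskii, 2012) and polarization (Dubinin, 2014). The capacity comparison in it follows the idea behind Remez-type inequalities in terms of capacity (Andrievskii, 2006, Section 3.1).

## 2 PROBLEM SETUP

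### 2.1 Programs and Laws

Fix $0<a<b$ with $\kappa=b/a\ge2$, and a depth $K\ge1$. A task is a system $Aw=g$ with $A$ symmetric and $\mathrm{spec}(A)\subset[a,b]$, together with a start $w_0$ whose residual $r_0=Aw_0-g$ is nonzero. Its spectral measure $\mu$ gives each eigenvalue the fraction of $\|r_0\|^2$ in its eigenspace. After $K$ fixed-coefficient steps the residual is $p(A)r_0$, where
$$p\in\mathcal A_K=\{p\in\mathbb R[\lambda]:\deg p\le K,\ p(0)=1\}.$$

For a finite measure $\sigma$ on $[a,b]$, write
$$R_\sigma(p)=\int p^2\,d\sigma,\qquad R^\star_K(\sigma)=\min_{p\in\mathcal A_K}R_\sigma(p).$$
A minimizer is an *oracle program*. A task distribution $\mathcal D$ has the *law* $\nu=\mathbb E\mu$, and $R_\nu(p)$ is the mean of $\|p(A)r_0\|^2/\|r_0\|^2$.

We write $\|\cdot\|_\infty$ for the maximum on $[a,b]$, $U$ for the uniform probability on $[a,b]$, and $\mathsf T_K$ for the Chebyshev polynomial. The *Chebyshev risk* is
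$$\Psi_K(\kappa)=\min_{p\in\mathcal A_K}\|p\|_\infty^2=\mathsf T_K\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}. \tag{2}$$

### 2.2 Learning from Tasks

A *learner* sees $n$ independent tasks from $\mathcal D$ in full and returns a program $\widehat p\in\mathcal A_K$. It may randomize, and it knows $a$ and $b$. The minimax excess risk is
$$\mathcal E_n=\inf_{\widehat p}\ \sup_{\mathcal D}\ \big\{\mathbb E R_\nu(\widehat p)-R^\star_K(\nu)\big\}. \tag{3}$$
Ignoring the data gives $\mathcal E_n\le\Psi_K(\kappa)$.

The answer is expressed through shortened intervals. For $h\ge0$, define $\kappa(h)$ and $t=t(h)>0$ by
$$\kappa(h)=1+\frac{\kappa-1}{\cosh^2(h/2)},\qquad \cosh t=\frac{\kappa(h)+1}{\kappa(h)-1}. \tag{4}$$
Let $P_h$ be the Chebyshev program of $[a,a\kappa(h)]$. The affine map from this interval onto $[-1,1]$ sends $0$ to $-\cosh t$ and $b$ to $\cosh h$. Hence the maximum of $|P_h|$ on the shortened interval and its value at $b$ are
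$$m_h=\frac1{\cosh Kt},\qquad M_h=m_h\cosh Kh. \tag{5}$$
We call these the *floor* and the *ceiling*. Finally, put
$$h_n=\frac{\log n}{2K},\qquad \kappa_n=\kappa(h_n).$$
Then $m_{h_n}^2=\Psi_K(\kappa_n)$ and $n/4\le\cosh^2(Kh_n)\le n$.

## 3 THE PRICE OF FINITE DATA

**Theorem 1 (Minimax law).** *For all $K\ge1$, $n\ge1$ and $\kappa\ge2$,*
$$\frac1{400}\,\Psi_K(\kappa_n)\ \le\ \mathcal E_n\ \le\ 1000\,\Psi_K(\kappa_n). \tag{6}$$
*Procedure 1 below attains the upper bound. The lower bound holds already for distributions on two known tasks that share one matrix of order $K+1$.*

In the worst case, training acts like a reduction of the condition number, and the reduction depends on $n$ only through $(\log n)/K$. Halving $\kappa_n-1$ takes $n=(1+\sqrt2)^{4K}\approx34^K$.

### 3.1 Sample Complexity

**Corollary 1.** *If $n\le e^{2K}$, then*
$$\frac{\mathcal E_n}{\Psi_K(\kappa)}\ge\frac1{400}\exp\Big(-\frac{\log^2n}{7K\sqrt\kappa}\Big).$$
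*If also $K\ge\sqrt\kappa$, then*
$$\frac{\mathcal E_n}{\Psi_K(\kappa)}\le1000\exp\Big(-\frac{\log^2n}{10K\sqrt\kappa}\Big).$$

For $\varepsilon<1/400$, excess risk $\varepsilon\Psi_K(\kappa)$ therefore requires
$$\log n\ge\min\Big\{2K,\ \sqrt{7K\sqrt\kappa\,\log\tfrac1{400\varepsilon}}\Big\}. \tag{7}$$
At $\varepsilon=10^{-3}$ this gives $n\ge e^{2\sqrt K}$. The optimization problem has only $K$ parameters and is convex in the program, yet polynomially many tasks improve the Chebyshev guarantee by at most a constant factor as $K$ grows.

### 3.2 Relative Risk

Anonymous (2027) measure a program by $\ell_{\nu,\tau}(p)=(R_\nu(p)+\tau)/(R^\star_K(\nu)+\tau)$. Let $V_{\tau,n}=\inf_{\widehat p}\sup_{\mathcal D}\mathbb E\,\ell_{\nu,\tau}(\widehat p)$. Then $V_{\tau,n}-1$ is the finite-data counterpart of their information price.

**Corollary 2.** *(a) If $\kappa_n\ge4$ and $\tau\ge\Psi_K(\kappa_n)$, then*
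$$\frac{\Psi_K(\kappa_n)}{2000\,\tau}\le V_{\tau,n}-1\le\frac{1000\,\Psi_K(\kappa_n)}{\tau}.$$

*(b) Let $\kappa(h)\ge4$ and $\Lambda\ge1$. If a learner satisfies $\mathbb ER_\nu(\widehat p)\le\Lambda R^\star_K(\nu)+m_h^2/4$ for every task distribution, then $n\ge\cosh^2(Kh)/(20\Lambda)$.*

Conceding a factor $\Lambda$ to the oracle thus lowers the sample bound only by a factor of order $\Lambda$.

## 4 CLIPPING AT FIXED DEGREE

The usual remedy for an unbounded predictor is to truncate it. A truncated polynomial is not a program, so we need a substitute inside $\mathcal A_K$. Define
$$\operatorname{clip}_h(p)=\arg\min\big\{\|q\|_\infty:\ q\in\mathcal A_K,\ \ |q|\le\max\{|p|,m_h\}\text{ on }[a,b]\big\}. \tag{8}$$
This is a linear program in $K+1$ variables, with constraints indexed by $[a,b]$.

**Theorem 2 (Sharp clipping).** *Let $h\ge0$ and $p\in\mathcal A_K$. The minimizer $q=\operatorname{clip}_h(p)$ is unique and has $K$ simple zeros in $(a,b)$.*

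*(a)* Ceiling. *We have $\|q\|_\infty\le M_h$, with equality for $p=P_h$.*

*(b)* Location of the peak. *If $K\ge2$, $h>0$, and $z$ is the largest zero of $q$, then*
$$\max_{[a,z]}|q|\le\frac{2e\cdot4^{\coth(h/2)}}{K-1}\,M_h. \tag{9}$$

### 4.1 Accuracy and Robustness

By part (a), every law has a program with risk at most $R^\star_K(\nu)+m_h^2$ whose risk on *any* task is at most $M_h^2$. No assumption on the support of $\nu$ is needed. Suppose, for example, that a fraction $\varepsilon$ of deployment tasks is arbitrary, with spectra in $[a,b]$. Clipping the oracle at $h=\log(1/\varepsilon)/(2K)$ then gives deployment risk at most $R^\star_K(\nu)+2m_h^2$.

Part (b) explains the role of the top of the spectrum. For fixed $h>0$ and large $K$, a clipped program can approach its ceiling only beyond its last zero. This is what removes a factor $K$ from the sample size in Theorem 1.

### 4.2 An Optimal Learner

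**Procedure 1: fit and clip.**

1. If $h_n\log K\ge6$, set $h=h_n$. Otherwise set $h=\max\{0,\ h_n-(\log K)/(2K)\}$.
2. Draw one eigenvalue $x_i$ from the spectral measure of each training task.
3. Compute the oracle program $p$ of $\sum_{i\le n}\delta_{x_i}+4\delta_b+U$.
4. Return $\operatorname{clip}_h(p)$.

The output can be run as $K$ gradient steps, with its reciprocal zeros as stepsizes. Step 2 needs no eigendecomposition. Each spectral measure may first be replaced by a Gauss–Radau rule with the same moments through degree $2K$ (Golub and Meurant, 2010). This leaves every risk unchanged and costs $K$ products per training task.

Plain empirical risk minimization can be far worse. Let a typical task have $K+1$ distinct eigenvalues near $a$, all with positive weight, and let a task concentrated at $b$ occur with probability $1/n$, where $n\ge2$. With probability at least $1/4$ the sample contains only typical tasks, and all zeros of the fitted program lie near $a$. The worst-case excess risk of this learner is therefore at least $(\kappa-1)^{2K}/(4n)-\Psi_K(\kappa)$.

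## 5 THE VALUE OF ONE INNER PRODUCT

Now let the solver compute the residuals $r'$ and $r''$ of two programs and keep the iterate with the smaller one. The vectors $\mathsf T_j\big((2A-(a+b)I)/(b-a)\big)r_0$, $j\le K$, cost $K$ products. Both iterates and both residuals are fixed linear combinations of these vectors and $w_0$, and can be accumulated as the vectors are generated. The choice requires only the sign of $\langle r'-r'',r'+r''\rangle$.

**Theorem 3 (One comparison).** *Let $\mu_1,\dots,\mu_n$ be the training spectral measures, and let $\widehat p$ be the oracle program of $\sum_i\mu_i+\eta U$, where $\eta=\kappa^{-2K}\Psi_K(\kappa)$. For every task distribution and an independent test task with measure $\mu$,*
$$\mathbb E\min\{R_\mu(\widehat p),R_\mu(P_0)\}\le R^\star_K(\nu)+\frac{2K+1}{n+1}\,\Psi_K(\kappa). \tag{10}$$

Excess risk $\varepsilon\Psi_K(\kappa)$ now takes at most $\lceil(2K+1)/\varepsilon\rceil$ tasks, against the lower bound (7) for shared schedules. The benchmark and the number of matrix–vector products are the same in both cases.

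## 6 DISCUSSION

A shared schedule must insure against tasks too rare to appear in training. Theorem 2 identifies the most expensive case as a missing piece at the top of the spectrum, and Theorem 1 turns that cost into a sample size. One bit of feedback from the test task makes the insurance cheap.

The hard tasks are quadratics. The lower bound therefore also holds for fixed-coefficient first-order methods on smooth strongly convex functions of condition number $\kappa$, with the normalized squared gradient as loss. We do not prove an upper bound for that larger class. The best constants in (6) and the optimal rate for solvers with one inner product also remain open.

## A PROOFS: CLIPPING

| Result | Proof location |
|---|---|
| Theorem 2 | Appendix A |
| Theorem 1, upper bound | Appendix B |
| Theorem 1, lower bound; Corollaries 1 and 2 | Appendix C |
| Theorem 3 | Appendix D |

Throughout, $\mathcal V=\{f:\deg f\le K,\ f(0)=0\}$. A real polynomial $Q$ of degree $d$ *alternates* on an interval if the interval contains points $x_0<\dots<x_d$ with $(-1)^jQ(x_j)\ge1$.

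### A.1 The clipped program alternates

Problem (8) is feasible at $p$ and has compact sublevel sets, so it has a minimizer $q$. By (2), $\|q\|_\infty\ge m_0\ge m_h$. The continuous function
$$w=\min\{\|q\|_\infty,\ \max\{|p|,m_h\}\}$$
therefore satisfies $w\ge m_h$ and $|q|\le w$ on $[a,b]$. The contact set $Z=\{|q|=w\}$ is compact and nonempty.

Suppose $q$ changes sign at most $K-1$ times along $Z$. Choose points $s_i$ separating the groups of equal sign. Then $f=\pm\lambda\prod_i(\lambda-s_i)$ lies in $\mathcal V$ and, for one choice of sign, satisfies $fq>0$ on $Z$. For small $\varepsilon>0$ we get $|q-\varepsilon f|<w$ on all of $[a,b]$, which contradicts minimality.

So $q$ takes alternating signs at $K+1$ points of $Z$. It has $K$ simple zeros between them, and it is positive at the first because $q(0)=1$. Thus $q/m_h$ alternates on $[a,b]$.

The midpoint of two minimizers is a minimizer with the same $w$. At its $K+1$ contact points the two must agree, which proves uniqueness.

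### A.2 Combs and capacity

We use three known facts. Here $\operatorname{cap}$ is logarithmic capacity and $\overline{\mathbb D}$ is the closed unit disk.

**(F1) Comb representation** (Eremenko and Yuditskii, 2012, Sections 1–2, after a rotation and scaling). Let $Q$ be a real polynomial of degree $d$, positive near $-\infty$, such that all solutions of $Q=\pm1$ are real. Write its critical values from left to right as $(-1)^j\cosh(du_j)$, with $u_j\ge0$ and $1\le j<d$. Then $Q=\cosh(d\Phi)$, where $\Phi$ maps the upper half-plane conformally onto
$$\{\operatorname{Re}\zeta>0,\ -\pi<\operatorname{Im}\zeta<0\}\setminus\bigcup_{j=1}^{d-1}\{u-\mathrm ij\pi/d:\ 0<u\le u_j\},$$
with $\Phi(\infty)=\infty$. The map is real on the real half-line to the left of $\{|Q|\le1\}$. Every choice of $u_1,\dots,u_{d-1}\ge0$ arises from such a polynomial.

**(F2) Capacity** (Ransford, 1995, Chapter 5). Capacity increases with the set, and a segment of length $L$ has capacity $L/4$. Let $F$ map the exterior of a continuum $S$ conformally onto the exterior of a continuum $S'$, with $F(\lambda)\sim c\lambda$ at infinity. Then $\operatorname{cap}S'=|c|\operatorname{cap}S$.

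**(F3) Polarization** (Dubinin, 2014, Chapter 3; see also Betsakos, 1998). Let $H$ be a closed half-plane, $S$ a compact set, and $S^*$ its reflection in $\partial H$. Then $((S\cup S^*)\cap H)\cup(S\cap S^*)$ has capacity at most $\operatorname{cap}S$.

Let $Q$ have degree $d$ and alternate on $[\alpha,\omega]$. It takes each value in $(-1,1)$ at $d$ points of this interval, so (F1) applies. Define $u_0,u_d\ge0$ by $|Q(\alpha)|=\cosh(du_0)$ and $|Q(\omega)|=\cosh(du_d)$. Write the modulus of the leading coefficient as $2^{d-1}\gamma^d$, and set
$$\beta=\gamma(\omega-\alpha)/2,\qquad \Gamma=\overline{\mathbb D}\cup\bigcup_{j=0}^d\big[0,\,e^{u_j\pm\mathrm ij\pi/d}\big].$$

**Lemma A.1.** *We have $\operatorname{cap}\Gamma=\beta$, and $\cosh^2(u_j/2)\le\beta$ for $0\le j\le d$.*

*Proof.* By reflection, $e^\Phi$ maps $\mathbb C\setminus[\alpha,\omega]$ conformally onto $\mathbb C\setminus\Gamma$. Since $Q\sim\frac12e^{d\Phi}$ at infinity, $e^{\Phi(\lambda)}\sim-2\gamma\lambda$. Now (F2) gives $\operatorname{cap}\Gamma=\beta$.

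The map $\zeta+1/\zeta$ sends the exterior of $\overline{\mathbb D}\cup[0,e^u]$ onto the exterior of $[-2,2\cosh u]$. The first set therefore has capacity $\cosh^2(u/2)$. For each $j$, $\Gamma$ contains a rotated copy of it with $u=u_j$. □

### A.3 Proof of Theorem 2(a)

Apply the preceding notation to $Q=q/m_h$ on $[a,b]$, with $d=K$. Then $Q(0)=\cosh Kt$.

The function $f=-\cosh\Phi$ maps the upper half-plane into itself, because $\operatorname{Im}f=-\sinh(\operatorname{Re}\Phi)\sin(\operatorname{Im}\Phi)>0$. It extends analytically with real values to $(-\infty,a)$, and $f(\lambda)\sim\gamma\lambda$ at infinity. Its Nevanlinna representation gives
$$f'(x)=\gamma+\int(s-x)^{-2}\,d\varrho(s)\ge\gamma\qquad(x<a)$$
for a positive measure $\varrho$. Integrating from $0$ to $a$ yields $\gamma a\le\cosh t-\cosh u_0$.

By (4), $(\kappa-1)(\cosh t-1)=1+\cosh h$. Hence
$$2\beta=(\kappa-1)\gamma a\le1+\cosh h-(\kappa-1)(\cosh u_0-1). \tag{A.1}$$
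In particular $\beta\le\beta_h:=\cosh^2(h/2)$. Lemma A.1 gives $u_j\le h$ for every $j$, so
$$\|q\|_\infty=m_h\max_j\cosh(Ku_j)\le M_h.$$

If $p=P_h$, any feasible $q$ is bounded by $m_h$ on $[a,a\kappa(h)]$. Uniqueness in Chebyshev's problem forces $q=P_h$, and $|P_h(b)|=M_h$. □

### A.4 Proof of Theorem 2(b)

Put $G=\coth(h/2)$. The maximum of $|Q|$ on $[a,z]$ is $\cosh(Ku_j)$ for some $j\le K-1$. Since $e^{Kh}\le2\cosh Kh$, it suffices to show
$$\cosh(Ku_j)\le\frac{e\,4^G}{K-1}\,e^{Kh}\qquad(0\le j\le K-1). \tag{A.2}$$

*The left endpoint.* Combining $1+\cosh u_0\le2\beta$ with (A.1) gives $\kappa(\cosh u_0-1)\le\cosh h-1$. As $\kappa\ge2$, we have $\sinh(u_0/2)\le\sinh(h/2)/\sqrt2$. Convexity gives
$$\sinh(u_0/2)\ge\sinh(h/2)-\tfrac12(h-u_0)\cosh(h/2),$$
so $h-u_0\ge(2-\sqrt2)/G\ge1/(2G)$. Using $e^{-x}\le1/(ex)$,
$$\cosh(Ku_0)\le e^{Kh}e^{-K/(2G)}\le\frac{2G}{eK}\,e^{Kh}.$$
This implies (A.2) for $j=0$.

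*Moving an interior peak to the last position.* Let $1\le j\le K-1$ and $u=u_j$. Define
$$S_\psi=\overline{\mathbb D}\cup[0,e^u]\cup[0,e^{u+\mathrm i\psi}].$$
For $0<\psi'<\psi\le\pi$, take the line through the origin at angle $(\psi+\psi')/2$, and let $H$ be the side containing $1$. Polarization turns $S_\psi$ into $S_{\psi'}$. By (F3), $\operatorname{cap}S_\psi$ is nondecreasing on $(0,\pi]$. The set $\Gamma$ contains a rotated copy of $S_\psi$ for some $\psi\in[2\pi/K,\pi]$. Therefore $\operatorname{cap}S_{2\pi/K}\le\beta\le\beta_h$.

By (F1), there is a polynomial $Q_*$ of degree $K$ with slit lengths $(0,\dots,0,u)$. Change its variable affinely so that the real set $\{|Q_*|\le1\}$ has convex hull $[0,1]$. Then $Q_*$ alternates on $[0,1]$, and its set $\Gamma_*$ is a rotation of $S_{2\pi/K}$. Thus $\beta_*\le\beta_h$, and the leading coefficient of $Q_*$ has modulus $2^{K-1}(2\beta_*)^K$. At its last critical point $y=1-\xi$ we have $|Q_*(y)|=\cosh Ku$.

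*Removing the last zero.* Let $z_*\in(y,1)$ be the last zero of $Q_*$, and put $\widetilde Q=Q_*/(z_*-\lambda)$. On $[0,y]$ we have $0<z_*-\lambda\le1$. So $\widetilde Q$ has degree $K-1$ and alternates on $[0,y]$. Comparing leading coefficients gives
$$\widetilde\beta=(1-\xi)\,\beta_*\,(4\beta_*)^{1/(K-1)}\le e^{-\xi}\beta_h(4\beta_h)^{1/(K-1)}.$$

Write $|\widetilde Q(y)|=\cosh((K-1)\widetilde u)$. Lemma A.1 gives $\cosh^2(\widetilde u/2)\le\widetilde\beta$. The function $\log\cosh^2(s/2)$ is convex, with derivative $1/G$ at $s=h$. Its tangent line there gives
$$(K-1)(\widetilde u-h)\le G\log(4\beta_h)-G(K-1)\xi.$$
Since $z_*-y\le\xi$ and $G\ge1$,
$$\cosh Ku\le\xi e^{(K-1)\widetilde u}\le\xi e^{-(K-1)\xi}\cdot(4\beta_h)^Ge^{-h}\cdot e^{Kh}.$$
The first factor is at most $1/(e(K-1))$. For the second, $4\beta_h\le4e^h$ and $(G-1)h=2h/(e^h-1)\le2$, so it is at most $4^Ge^2$. This proves (A.2). □

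## B PROOFS: THE OPTIMAL LEARNER

### B.1 Leverage beyond the last zero

Let $\sigma$ be a finite measure on $[a,b]$ with infinite support. Its oracle program $p$ is characterized by $p\perp\mathcal V$ in $L^2(\sigma)$. It is thus a degree-$K$ orthogonal polynomial for $\lambda\,d\sigma$, with simple zeros $z_1<\dots<z_K=z$ in $(a,b)$.

Let $k$ be the reproducing kernel of $\mathcal V$ in $L^2(\sigma)$, so that $\int k(x,x)\,d\sigma=K$. For $\sigma'=\sigma+\delta_y$, the normal equations give the usual updates
$$p'=p-\frac{p(y)\,k(\cdot,y)}{1+k(y,y)},\qquad k'(y,y)=\frac{k(y,y)}{1+k(y,y)},\qquad p'(y)=(1-k'(y,y))\,p(y). \tag{B.1}$$

**Lemma B.1.**

*(a) The function $k(x,x)$ is increasing on $[z,\infty)$.*

*(b) If $y\in(z,b]$, every zero of $p'$ is smaller than $y$.*

*(c) We have $\int_{(z,b]}p(x)^2k(x,x)\,d\sigma(x)\le p(b)^2$.*

*Proof.* The polynomials $e_i=\lambda p/(\lambda-z_i)$ lie in $\mathcal V$. For $i\ne j$, the product $e_ie_j$ is $p$ times a member of $\mathcal V$, so they form an orthogonal basis. With $\alpha_i=\|e_i\|_\sigma^{-2}$,
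$$k(x,y)=xy\,p(x)p(y)\,W(x,y),\qquad W(x,y)=\sum_i\frac{\alpha_i}{(x-z_i)(y-z_i)}.$$

All zeros of $e_i$ are real and at most $z$, so each $e_i^2$ increases on $[z,\infty)$. This proves (a).

Each $x/(x-z_i)$ decreases for $x>z$. For $x\ge y>z$, therefore,
$$\frac{p'(x)}{p(x)}=1-\frac{xy\,p(y)^2W(x,y)}{1+k(y,y)}\ge1-\frac{k(y,y)}{1+k(y,y)}>0.$$
This proves (b).

For $x\in(z,b]$, put $\vartheta(x)=(x-z)/(b-z)$. For every $i$,
$$\vartheta(x)(b-z_i)\le x-z_i\le b-z_i.$$
Hence $\vartheta(x)W(x,x)\le W(x,b)$ and $W(b,b)\le W(x,b)$. Multiplying these gives
$$\vartheta(x)\,k(x,x)\,k(b,b)\le k(x,b)^2.$$
The right side integrates against $\sigma$ to $k(b,b)$. Therefore $\int_{(z,b]}\vartheta(x)k(x,x)\,d\sigma\le1$. Finally,
$$\frac{|p(x)|}{|p(b)|}=\prod_i\frac{x-z_i}{b-z_i}\le\vartheta(x)\le1,$$
which proves (c). □

### B.2 Leave-one-out bound

Fix $h\ge0$. Let $B_h\le M_h$ be a bound, valid for every $p\in\mathcal A_K$, on $|\operatorname{clip}_h(p)|$ between $a$ and the largest zero of $\operatorname{clip}_h(p)$.

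**Lemma B.2.** *Steps 2–4 of Procedure 1 return a program $\widehat q$ with*
$$\mathbb ER_\nu(\widehat q)-R^\star_K(\nu)\le2m_h^2+\frac{5M_h^2+2KB_h^2}{n+1}. \tag{B.2}$$

*Proof.* The sampled eigenvalues are independent with law $\nu$. Draw one more, and put $N=n+1$. Let
$$\sigma=\sum_{j\le N}\delta_{x_j}+4\delta_b+U,$$
with oracle $p$ and kernel $k$. Let $p_j$ and $k_j$ be the oracle and kernel of $\sigma-\delta_{x_j}$. Write $q_j=\operatorname{clip}_h(p_j)$ and $l_j=k(x_j,x_j)$. Then $\sum_jl_j\le K$, and exchangeability gives
$$N\,\mathbb ER_\nu(\widehat q)=\mathbb E\sum_jq_j(x_j)^2.$$

Indices with $|q_j(x_j)|\le m_h$ contribute at most $Nm_h^2$ to the sum. For every other index, $|q_j(x_j)|\le|p_j(x_j)|$. By (B.1), $p(x_j)^2\ge(1-l_j)^2q_j(x_j)^2$, and so
$$q_j(x_j)^2\le p(x_j)^2+2l_jq_j(x_j)^2. \tag{B.3}$$
We bound the last term in two cases.

*Case 1: $x_j$ is at most the largest zero of $q_j$.* The term is at most $2l_jB_h^2$. These indices contribute at most $2KB_h^2$.

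*Case 2: $x_j$ exceeds the largest zero of $q_j$.* Then $|q_j|$ increases on $[x_j,b]$, so $|p_j|\ge|q_j|>m_h$ there. Hence $x_j$ also exceeds the largest zero of $p_j$.

The atom at $b$ gives $k_j(b,b)\ge4k_j(b,b)^2$. By Lemma B.1(a), $k_j(x_j,x_j)\le k_j(b,b)\le1/4$, and thus $l_j\le1/5$. Consequently
$$2l_jq_j(x_j)^2\le\frac{2l_j\,p(x_j)^2}{(1-l_j)^2}\le4\,p(x_j)^2k(x_j,x_j).$$
By Lemma B.1(b), $x_j$ exceeds the largest zero of $p$. By Lemma B.1(c), these indices contribute at most $4p(b)^2$.

Adding the contributions and using $\sum_jp(x_j)^2+4p(b)^2\le R_\sigma(p)$ gives
$$\sum_jq_j(x_j)^2\le Nm_h^2+2KB_h^2+R_\sigma(p).$$

Let $q^\star$ be the clipped version of an oracle program for $\nu$. Then $R_\nu(q^\star)\le R^\star_K(\nu)+m_h^2$, and Theorem 2(a) gives $\|q^\star\|_\infty\le M_h$. Therefore
$$\mathbb ER_\sigma(p)\le\mathbb ER_\sigma(q^\star)\le N\big(R^\star_K(\nu)+m_h^2\big)+5M_h^2.$$
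Dividing by $N$ proves (B.2). □

### B.3 The upper bound in Theorem 1

From (4), $\sinh(t/2)=\cosh(h/2)/\sqrt{\kappa-1}$ and $\tanh(t/2)=\kappa(h)^{-1/2}$. Logarithmic differentiation gives $t'(h)=\tanh(h/2)\,\kappa(h)^{-1/2}$. Hence
$$-\frac{d}{dh}\log m_h^2=\frac{2K\tanh(Kt)\tanh(h/2)}{\sqrt{\kappa(h)}}\le Kh. \tag{B.4}$$

*Suppose $h_n\log K\ge6$.* Then $K\ge2$, $h=h_n$, and $M_h^2\le nm_h^2$. Since $\coth(h/2)\le1+2/h\le1+\frac13\log K$, we have $4^{\coth(h/2)}\le4\sqrt K$. Theorem 2 allows a choice of $B_h$ with
$$\frac{KB_h^2}{M_h^2}\le\min\Big\{K,\ \frac{64e^2K^2}{(K-1)^2}\Big\}\le476.$$
The right side of (B.2) is at most $(2+5+952)m_h^2\le1000\,\Psi_K(\kappa_n)$.

*Suppose $h_n\log K<6$.* Integrating (B.4) from $h$ to $h_n$ gives
$$\log\frac{m_h^2}{m_{h_n}^2}\le Kh_n\cdot\frac{\log K}{2K}\le3.$$
If $h=0$, Theorem 2(a) bounds the risk itself by $M_0^2=m_0^2$. If $h>0$, then $M_h^2\le e^{2Kh}m_h^2=(n/K)m_h^2$, and (B.2) with $B_h=M_h$ is at most $9m_h^2$. Either way the excess risk is at most $9e^3\,\Psi_K(\kappa_n)<1000\,\Psi_K(\kappa_n)$. □

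## C PROOFS: LOWER BOUNDS AND COROLLARIES

### C.1 Two tasks

Fix $h\ge0$. Let $x_0<\dots<x_{K-1}$ be the first $K$ of the $K+1$ extremal points of $P_h$ on $[a,a\kappa(h)]$, and let $x_K=b$. Lagrange interpolation gives numbers $c_j>0$ such that
$$f(0)=\sum_{j=0}^K(-1)^jc_jf(x_j)\qquad(\deg f\le K).$$
Put $S=\sum_{j<K}c_j$ and $c=c_K$. Taking $f=P_h$ and then $f=\lambda$ gives
$$m_hS+M_hc=1,\qquad c\le S. \tag{C.1}$$

Let $A=\operatorname{diag}(x_0,\dots,x_K)$. The *typical* task has spectral measure $\sum_{j<K}(c_j/S)\delta_{x_j}$, and the *rare* task has measure $\delta_b$. Under $\mathcal D_\theta$, the rare task has probability $\sin^2\theta$. Call the resulting law $\nu_\theta$.

For $p\in\mathcal A_K$, put $s=(-1)^Kc\,p(b)$. Then $\sum_{j<K}(-1)^jc_jp(x_j)=1-s$, and Jensen's inequality gives
$$R_{\nu_\theta}(p)\ge\frac{\cos^2\theta}{S^2}(1-s)^2+\frac{\sin^2\theta}{c^2}s^2. \tag{C.2}$$
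For each real $s$, equality is attained by the interpolant with $(-1)^jp(x_j)=(1-s)/S$ for $j<K$. So the oracle risk is the minimum of the right side over $s$.

The coefficient of $s^2$ in (C.2) is at least $S^{-2}$, because $c\le S$. Writing $\tan\theta=(c/S)v$, we obtain
$$R_{\nu_\theta}(p)-R^\star_K(\nu_\theta)\ge\frac1{S^2}\Big(s-\frac1{1+v^2}\Big)^2,\qquad R^\star_K(\nu_\theta)\le\frac1{S^2}. \tag{C.3}$$

### C.2 The lower bound in Theorem 1

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Take $h=h_n$ and
$$v_1=1,\qquad v_2=1-\Delta,\qquad \Delta=\tfrac12\min\{1,\ S/(c\sqrt n)\}.$$
The derivative of $1/(1+v^2)$ has modulus at least $1/2$ on $[1/2,1]$. The targets $s_i=1/(1+v_i^2)$ therefore differ by at least $\Delta/2$.

The corresponding angles satisfy $|\theta_1-\theta_2|\le(c/S)\Delta\le1/(2\sqrt n)$. The two sample distributions $\pi_1,\pi_2$ thus have affinity
$$\sum\sqrt{\pi_1\pi_2}=\cos^n(\theta_1-\theta_2)\ge\Big(1-\frac1{8n}\Big)^n\ge\frac78.$$
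Minimizing separately for each sample and then applying Cauchy–Schwarz shows that any estimate $\widehat s$, randomized or not, satisfies
$$\sum_{i=1}^2\mathbb E_i(\widehat s-s_i)^2\ge(s_1-s_2)^2\sum\frac{\pi_1\pi_2}{\pi_1+\pi_2}\ge\frac{\Delta^2}4\cdot\frac12\Big(\frac78\Big)^2.$$

By (C.3), one of the two expected excess risks is at least $49\Delta^2/(1024S^2)$. By (C.1),
$$\frac{\Delta^2}{S^2}=\frac14\min\Big\{\frac1{S^2},\frac1{nc^2}\Big\}\ge\frac14\min\Big\{m_h^2,\frac{M_h^2}n\Big\}\ge\frac{m_h^2}{16}.$$
Since $49/16384>1/400$, the lower bound follows. □

### C.3 Proof of Corollary 1

The assumption $n\le e^{2K}$ means $h_n\le1$. Let $D=\log(\Psi_K(\kappa)/\Psi_K(\kappa_n))$, which is the integral of (B.4) over $[0,h_n]$.

Since $\kappa(h)\ge\kappa/\cosh^2(h/2)$,
$$D\le\frac{4K}{\sqrt\kappa}\big(\cosh(h_n/2)-1\big)\le\frac{0.52\,Kh_n^2}{\sqrt\kappa}\le\frac{\log^2n}{7K\sqrt\kappa}.$$

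If $K\ge\sqrt\kappa$, then $Kt\ge2K\tanh(t/2)\ge2$. Also $\kappa(h)\le\kappa$, and $\tanh(h/2)\ge h\tanh(1/2)$ on $[0,1]$. Hence
$$D\ge\tanh(2)\tanh(1/2)\,\frac{Kh_n^2}{\sqrt\kappa}\ge\frac{\log^2n}{10K\sqrt\kappa}.$$
Both claims now follow from Theorem 1. □

### C.4 Proof of Corollary 2

Let $z_1<\dots<z_K$ be the zeros of $P_h$, so that $x_{i-1}<z_i$. We have $M_h=\prod_i(b-z_i)/z_i$ and $c=\prod_ix_{i-1}/(b-x_{i-1})$. Therefore
$$M_hc\le\prod_{i=1}^K\frac{x_{i-1}}{z_i}=\frac{(\cosh t-1)\sinh Kt}{\sinh t\,\cosh Kt}\le\tanh(t/2)=\kappa(h)^{-1/2}.$$
The equality uses the factorizations of the Chebyshev polynomials of the first and second kinds at $\cosh t$. If $\kappa(h)\ge4$, then (C.1) gives
$$\tfrac12\le m_hS\le1,\qquad S/c\ge\cosh Kh. \tag{C.4}$$

(a) The upper bound follows from Theorem 1, since the denominator of $\ell_{\nu,\tau}$ is at least $\tau$. For the two laws of Appendix C.2, (C.3) and (C.4) give $R^\star_K\le4\Psi_K(\kappa_n)\le4\tau$. Their denominators are at most $5\tau$, which proves the lower bound.

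(b) Under $\mathcal D_0$ the oracle risk is zero. The hypothesis and (C.2) give $\mathbb E_0(1-\widehat s)^2\le m_h^2S^2/4\le1/4$, and hence $\mathbb E_0\widehat s^{\,2}\ge1/4$.

Now take $\sin^2\theta=1/(2n)$. With probability at least $1/2$ the sample contains only typical tasks, and the learner then behaves as under $\mathcal D_0$. By (C.2) and (C.3),
$$\frac1{16nc^2}\le\mathbb ER_{\nu_\theta}(\widehat p)\le\frac{\Lambda}{S^2}+\frac{m_h^2}4\le\frac{5\Lambda}{4S^2}.$$
Together with (C.4), this gives $n\ge\cosh^2(Kh)/(20\Lambda)$. □

## D PROOFS: ONE COMPARISON

We adapt the proof of Mourtada et al. (2021, Theorem 1) from single observations to whole tasks. Write $\Psi=\Psi_K(\kappa)$ and $N=n+1$. Let $\sigma=\sum_{j\le N}\mu_j+\eta U$ have oracle $p$ and kernel $k$, and let $p_j$ be the oracle of $\sigma-\mu_j$.

Put $l_j=\int k(x,x)\,d\mu_j$. Then $\sum_jl_j\le K$, and $\|f\|_{\mu_j}^2\le l_j\|f\|_\sigma^2$ for every $f\in\mathcal V$.

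For $f=p_j-p\in\mathcal V$, the two sets of normal equations give $\|f\|_\sigma^2=\langle p_j,f\rangle_{\mu_j}$. Hence $\|f\|_{\mu_j}\le l_j\|p_j\|_{\mu_j}$, and so
$$\|p\|_{\mu_j}\ge(1-l_j)_+\|p_j\|_{\mu_j}.$$
The loss $L_j=\min\{R_{\mu_j}(p_j),R_{\mu_j}(P_0)\}$ is at most $\Psi$. Since $(1-l_j)_+^2\ge1-2l_j$,
$$L_j\le R_{\mu_j}(p)+2l_j\Psi,\qquad\text{and therefore}\qquad\sum_jL_j\le R_\sigma(p)+2K\Psi.$$

The law $\nu$ has an oracle $p^\star$ with all zeros in $[a,b]$. It is the orthogonal polynomial if the support has more than $K$ points, and a polynomial vanishing on the support otherwise. Thus $\|p^\star\|_\infty\le\kappa^K$, and
$$\mathbb ER_\sigma(p)\le\mathbb ER_\sigma(p^\star)\le NR^\star_K(\nu)+\eta\kappa^{2K}=NR^\star_K(\nu)+\Psi.$$
By exchangeability, the left side of (10) equals $N^{-1}\mathbb E\sum_jL_j$. This proves Theorem 3. □
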